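# Causal Imitation with Separately Confounded Rewards and Transitions: a Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Ruan, Zhang, Di and Bareinboim (2024) showed that no imitator can be guaranteed to match an expert when the reward and the transition of a Markov decision process are both confounded. In their model, one hidden variable may drive both mechanisms. We ask what happens when the two mechanisms have independent hidden causes. Every reward and transition probability then keeps its usual interval bound, but the bounds cannot be attained together, and imitation becomes possible. We derive the sharp joint bounds and the robust Bellman equation they induce. Our main result determines exactly how far an imitator can be certified to surpass the expert, for every discount factor and every level of expert performance. If the expert's normalized return is $v$, the answer tends to $2\sqrt v/(1+\sqrt v)$ as the horizon grows. We also show that independent confounders can make randomization necessary, and that deciding imitability under them is coNP-hard.

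## 1 Introduction

An expert often acts on information that the demonstrations do not record. A learner who copies the recorded behavior may then perform much worse. Causal imitation learning studies the structural knowledge that prevents this failure [21, 13].

Ruan et al. [19] classify Markov decision processes (MDPs) by whether the reward and the transition are confounded with the expert's action. They give algorithms for the two cases with one confounded mechanism. When both are confounded, they prove that every positive demonstration distribution admits a model in which the expert beats every imitator. The proof moves the reward and the transition to their worst natural bounds [16] simultaneously.

Now superimpose their two tractable cases, so that one hidden cause affects the reward, an independent one affects the transition, and the expert sees both. A physician might, for instance, consider both a patient's tolerance of a drug and the strain of an infection. Neither mechanism is identifiable. *Is imitation still impossible?*

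Consider a single decision with payoff $Y+S'$, where the reward $Y$ and the next state $S'$ are binary. The expert treats a quarter of the patients. Treated patients have $Y=S'=1$ and the others have $Y=S'=0$, so the expert earns $1/2$. Let $R$ and $T$ be the probabilities of $Y=1$ and $S'=1$ when everybody is treated. Either can be as small as $1/4$. With independent causes, however, both successes occur with probability $RT$, and they occur for everyone the expert would have treated. Thus $RT\ge 1/4$, and treating everybody earns $R+T\ge 2\sqrt{RT}\ge 1$. This is twice the expert's payoff.

The product inequality in this example is known. It is an instance of Evans's constraints for the "unrelated confounding" graph [5], whose compatibility problem is studied further in [14]. A related limit on how informative two independent signals can be appears in [7]. Bounds for a fixed discrete graph can also be expressed as polynomial programs [4, 22]. In sequential problems, recent causal Bellman equations bound the reward and the transition separately [15, 9], while other work bounds confounded transitions directly [1] or under sensitivity models [10, 12, 3]. To our knowledge, none of these works determines what independence of the two confounders implies for the return of an MDP.

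| Hidden causes | Best certifiable return when the expert earns $v$ |
|---|---|
| One cause for reward and transition | At most $v$ [19, Thm. 1] |
| Independent causes for reward and transition | Exactly $u_\gamma(v)$ (Thm. 3) |
| Independent causes for two state coordinates | Can tend to $1$ while $v\to0$ (Prop. 1) |

Table 1: Limits of robust imitation, taken over all demonstration data.

Our contributions are as follows. (1) We give sharp joint bounds on the reward and the transition, and a robust Bellman equation. (2) We determine the exact ceiling $u_\gamma(v)$. For any data, a single model with independent confounders holds every policy to this ceiling, and a three-state instance attains it. (3) We show that independent confounders also couple different actions, which makes randomization useful and imitability coNP-hard. Proofs are in Appendices A–C.

### 1.1 Preliminaries

The state space $\mathcal S$ and action space $\mathcal X$ are finite. Fix $\gamma\in(0,1)$ and write $\alpha=1-\gamma$. As in [19], a *model* consists of an initial law $P(s)$, i.i.d. noises $U_t$ independent of $S_1$, and functions

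$$X_t=f_X(S_t,U_t),\qquad Y_t=f_Y(S_t,X_t,U_t)\in[0,1],\qquad S_{t+1}=f_S(S_t,X_t,U_t).$$

At a fixed state $s$, write $Y_x=f_Y(s,x,U)$ and $S'_x=f_S(s,x,U)$. The true reward is $R(s,x)=\mathbb E[Y_x]$, and the true transition $T(s,x,\cdot)$ is the law of $S'_x$. We abbreviate $TW(s,x)=\sum_{s'}T(s,x,s')W(s')$.

The *data* are $P(s)$, the propensities $P(x\mid s)$, the nominal transition $\tilde T(s,x,s')=P(s'\mid s,x)$, and the nominal reward $\tilde R(s,x)=\mathbb E[Y_t\mid s,x]$. Nominal values are arbitrary when $P(x\mid s)=0$. A model is *compatible* if it reproduces the data. Families of nominal rewards are discussed in Sec. 3.1.

A policy replaces $f_X$. It may randomize and use the observed history, but it cannot read $U_t$. Returns are normalized as $\alpha\,\mathbb E\sum_{t\ge1}\gamma^{t-1}Y_t$. The expert's return $v$ is determined by the data. A return is *certified* for a policy over a class $\mathcal M$ if the policy earns at least that much in every compatible model of $\mathcal M$. The expert is *imitable* if $v$ is certified for some policy.

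## 2 Challenges of Separate Confounders

There are several ways to formalize the separation of the two mechanisms. Our main theorem covers all of the following.

**Definition 1.**

- In $\mathcal M_{\rm ind}$, the noise has independent parts $U^Y$ and $U^S$. The expert reads both, $f_Y$ reads only $U^Y$, and $f_S$ reads only $U^S$.
- In $\mathcal M_{\rm tri}$, the functions $f_Y$ and $f_S$ may also share a third independent noise, which the expert does not read.
- In $\mathcal M_{\rm do}$, we require only that $Y_x$ and $S'_x$ be independent for each $(s,x)$.
- $\mathcal M_{\rm fac}$ consists of the models of $\mathcal M_{\rm do}$ in which $Y_t$ and $S_{t+1}$ are also independent given $(S_t,X_t)$ under the expert.

All four classes contain $\mathcal M_0=\mathcal M_{\rm ind}\cap\mathcal M_{\rm fac}$.

The class $\mathcal M_{\rm fac}$ imposes exactly the two product formulas displayed as Eqs. (1) and (4) of [19]. The structural equations of that paper allow a shared noise and do not imply these formulas. Its impossibility theorem should be read as a statement about the larger, shared-noise class.

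### 2.1 Joint Bounds on Reward and Transition

Fix $(s,x)$, omit it from the notation, and put $p=P(x\mid s)$.

**Theorem 1.** *(a) A reward $R\in[0,1]$ and a distribution $T$ arise in a compatible model of $\mathcal M_{\rm do}$ if and only if $T\ge p\tilde T$ and*

$$\sum_{s'}\min\{p\tilde T(s'),R\,T(s')\}\ge p\tilde R,\qquad \sum_{s'}\min\{p\tilde T(s'),(1-R)T(s')\}\ge p(1-\tilde R).\tag{1}$$

*(b) They arise in a compatible model of $\mathcal M_{\rm fac}$ if and only if, for some $a,b\in[0,1]$,*

$$ab=p,\qquad a\tilde R\le R\le a\tilde R+1-a,\qquad T\ge b\tilde T.\tag{2}$$

*(c) In either class, admissible pairs can be prescribed at all $(s,x)$ simultaneously. If they are prescribed for only one action per state, the model can also be taken in $\mathcal M_{\rm ind}$.*

Taking $(a,b)=(p,1)$ recovers the whole natural interval for $R$, and $(a,b)=(1,p)$ recovers the whole natural set for $T$. Hence none of the individual bounds in [19] improves. What changes is that the two mechanisms must divide the propensity between them multiplicatively.

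## 3 Joint Partial Identification for Robust Imitation

### 3.1 Imitation with Factorized Outcomes

For $A,B\ge0$ and $p\in[0,1]$, define

$$\Phi_p(A,B)=\min_{\substack{a,b\in[0,1]\\ ab=p}}(aA+bB)=\begin{cases}2\sqrt{pAB}&\text{if }p\max(A,B)\le\min(A,B),\\ \min(A,B)+p\max(A,B)&\text{otherwise.}\end{cases}\tag{3}$$

By Thm. 1(c), robust dynamic programming [8, 17] applies without loss.

**Theorem 2.** *Let $\mathcal M$ be $\mathcal M_{\rm do}$ or $\mathcal M_{\rm fac}$, and let $K(s,x)$ be the corresponding set in Thm. 1. The largest certified return is $\sum_sP(s)V(s)$, where $V$ is the unique solution of*

$$V(s)=\max_x\min_{(R,T)\in K(s,x)}(\alpha R+\gamma TV).$$

*A greedy deterministic policy attains it. For $\mathcal M_{\rm fac}$, the equation reads*

$$V(s)=\gamma\min V+\max_x\Phi_{P(x\mid s)}\Big(\alpha\tilde R(s,x),\ \gamma\big(\tilde TV(s,x)-\min V\big)\Big).\tag{4}$$

*Every deterministic stationary policy has the same worst-case return over $\mathcal M$ and over $\mathcal M\cap\mathcal M_{\rm ind}$.*

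Thus the expert is imitable over these two classes exactly when $\sum_sP(s)V(s)\ge v$. Iterating Eq. (4) reaches accuracy $\varepsilon$ in $O(\alpha^{-1}\log(1/\varepsilon))$ sweeps, each using $O(|\mathcal S|^2|\mathcal X|)$ arithmetic operations and square roots.

For a fixed stationary policy, the worst-case return over $\mathcal M_{\rm fac}$ is a minimum of linear functions of $\tilde R$. The expert's return is linear in $\tilde R$. If the nominal reward is only known to lie in a polytope, it therefore suffices to check the policy at the vertices.

### 3.2 The Exact Limit of Robust Imitation

We next ask what replaces the impossibility theorem. For $v\in[0,1]$, let

$$u_\gamma(v)=\begin{cases}\dfrac{2\sqrt{\gamma v}}{\sqrt{\gamma v}+\sqrt{1-\alpha v}}&\text{if }\alpha v\le\gamma,\\[2ex] \gamma+\alpha v&\text{otherwise.}\end{cases}\tag{5}$$

Only the first case occurs when $\gamma\ge1/2$.

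**Theorem 3.** *Let $\gamma,v\in(0,1)$.*

*(a) For any data with expert return $v$, there is a compatible model in $\mathcal M_0$ in which every policy has return at most $u_\gamma(v)$.*

*(b) There are data with three states, two actions and expert return $v$ for which a constant policy has certified return $u_\gamma(v)$ over $\mathcal M_{\rm do}\cup\mathcal M_{\rm tri}$. For each $\varepsilon>0$, the same policy has certified return $u_\gamma(v)-\varepsilon$ on all sufficiently close data, including strictly positive data.*

Since $u_\gamma(v)>v$, imitation is possible on a nonempty open set of data, at every discount factor and in every class of Def. 1. The improvement can be an arbitrarily large factor, since $u_\gamma(v)\sim2\sqrt{\gamma v}$ as $v\to0$. The ceiling does not depend on the number of states or actions, and it applies even to a policy that is told the model.

The difficulty in (a) is that one pair of independent noises must work against all actions at once. We represent the noises as the two coordinates of a square.

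**Definition 2.** A *layout* of a probability vector $(p_x)$ is a partition of $[0,1]^2$ into measurable sets $E_x$ of area $p_x$, together with intervals $I_x,J_x\subseteq[0,1]$ such that $E_x\subseteq I_x\times J_x$. Their lengths are denoted by $a_x$ and $b_x$.

For $\beta>0$, let $H$ be the inverse of $p\mapsto\Phi_p(\alpha,\beta)$. By Eq. (3),

$$H(y)=\max_{0\le t\le\min(\alpha,\beta)}\frac{t(y-t)}{\alpha\beta},\qquad 0\le y\le\alpha+\beta.\tag{6}$$

This function is convex and strictly increasing. It is quadratic up to $2\min(\alpha,\beta)$ and affine afterwards.

**Lemma 1.** *For any probability vector $(p_x)$ and any $A_x\in[0,\alpha]$, $B_x\in[0,\beta]$, there is a layout such that, for every $x$,*

$$H(a_xA_x+b_xB_x)\le\sum_{x'}p_{x'}H(A_{x'}+B_{x'}).$$

A shared confounder can hold every action to the arithmetic mean of the nominal action values. Lemma 1 says that independent confounders can hold every action to their $H$-mean. One might expect the excess to accumulate over time. Appendix B controls it with a single convex change of scale that turns the expert's value function into an upper bound for every policy.

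Further independence within the state removes any nontrivial ceiling that is uniform in the horizon.

**Proposition 1.** *Suppose $\mathcal S=\{0,1\}^2$ and the two coordinates of each $S'_x$ are independent. There are data, indexed by $\gamma$, for which the expert's return tends to $0$ and the certified return of a constant policy tends to $1$ as $\gamma\to1$.*

### 3.3 Imitation with Randomized Policies

In $\mathcal M_{\rm ind}$, the reward $Y_x$ is independent of $S'_{x'}$ even when $x\ne x'$. This is a cross-world assumption in the sense of [18]. By Thms. 2 and 3, it changes neither the guarantee of a deterministic stationary policy nor the ceiling. It does couple different actions, and such coupling is known to favor randomization in robust MDPs [20].

**Theorem 4.** *Over $\mathcal M_{\rm ind}$, and also over $\mathcal M_0$, deciding imitability from rational data is coNP-hard, even when $1/(1-\gamma)=|\mathcal X|+1$. Moreover, there are data on which a randomized stationary policy imitates over both classes, although no deterministic stationary policy does and no policy imitates over $\mathcal M_{\rm fac}$.*

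The reduction asks whether prescribed rectangles tile the square of noises. It is in the spirit of the hardness result for square partitioning in [2].

## 4 A Worked Instance

Let $\gamma=9/10$, with states *start*, *low* and *high*. In the demonstrations, action $1$ pays $1$ and leads to *high*, while action $0$ pays $0$ and leads to *low*. The expert takes action $1$ with probability $1/21$ at *start*, $4/189$ at *low*, and $1$ at *high*. Its return from *start* is $1/5$.

| Assumption | Worst-case return of always taking action $1$ |
|---|---|
| Only the transition is confounded | $1$ |
| Only the reward is confounded | $19/21$ |
| Both, by independent causes | $3/5$ |
| Both, by a shared cause | $1/5$ |

Table 2: Exact guarantees for the same data under four assumptions.

The worst independent model uses $(a,b)=(3/7,1/9)$ at *start* and $(2/7,2/27)$ at *low*. Each mechanism is only partly biased. The resulting return equals $u_{9/10}(1/5)=3/5$, so no data with this discount and expert return certify more.

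## 5 Conclusion

Non-identifiability of both the reward and the transition does not by itself prevent imitation. When their hidden causes are independent, the individual bounds are unchanged, yet an imitator can be certified to surpass the expert, up to the exact limit in Eq. (5). Our results concern population data in finite MDPs. We have not studied estimation error, or how well the best randomized policy over $\mathcal M_{\rm ind}$ can be approximated efficiently.

## A Proofs of the Joint Bounds

We construct models state by state, using separate noise coordinates for different states. We also use the following standard *comparison principle*, obtained by telescoping $\gamma^{t-1}W(S_t)$.

- If $\alpha R+\gamma TW\le W(s)$ at every $(s,x)$, then every policy has return at most $\sum_sP(s)W(s)$.
- If $\alpha R+\gamma TW\ge W(s)-\eta$ at every $(s,\pi(s))$, then the deterministic stationary policy $\pi$ has return at least $\sum_sP(s)W(s)-\eta/\alpha$.

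**Proof of Theorem 1.** *Necessity.* On the event $X=x$, the observed pair $(Y,S')$ equals $(Y_x,S'_x)$. This gives $T\ge p\tilde T$.

In $\mathcal M_{\rm do}$, the number $\mathbb E[\mathbf 1\{X=x\}\,Y\,\mathbf 1\{S'=s'\}]$ is at most $p\tilde T(s')$, and also at most $\mathbb E[Y_x\mathbf 1\{S'_x=s'\}]=R\,T(s')$. Summing over $s'$ gives the first inequality of Eq. (1). Replacing $Y$ by $1-Y$ gives the second.

In $\mathcal M_{\rm fac}$, take $a=b=0$ if $p=0$. Otherwise let $b$ be the minimum of $T(s')/\tilde T(s')$ over the support of $\tilde T$. Then $p\le b\le1$, and we put $a=p/b$. For every Borel set $C$,

$$p\,P(Y\in C\mid x)\,\tilde T(s')\le P(Y_x\in C)\,T(s').$$

At the minimizing $s'$, this says that the law of $Y_x$ dominates $a$ times the law of $Y$ given $x$. The remaining mass $1-a$ lies in $[0,1]$, which proves Eq. (2).

*Sufficiency.* Let $\mu_x=\mathrm{Bern}(R)\otimes T$. We first find a measure $\xi_x\le\mu_x$ whose marginals are $p\,\mathrm{Bern}(\tilde R)$ and $p\tilde T$. Under Eq. (2), take $\xi_x=p\,\mathrm{Bern}(\tilde R)\otimes\tilde T$. In case (a), choose

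$$p\tilde T(s')-\min\{p\tilde T(s'),(1-R)T(s')\}\ \le\ \xi_x(1,s')\ \le\ \min\{p\tilde T(s'),R\,T(s')\}$$

with total $p\tilde R$, and set $\xi_x(0,s')=p\tilde T(s')-\xi_x(1,s')$. The intervals are nonempty because $T\ge p\tilde T$, and Eq. (1) says that the total is attainable.

Write $p_x=P(x\mid s)$. Draw $X$ from $(p_x)$. For $x=X$, draw $(Y_x,S'_x)$ from $\xi_x/p_x$. For each $x\ne X$, draw it from $(\mu_x-\xi_x)/(1-p_x)$. Each pair then has law $\mu_x$, and the data are reproduced. The model lies in $\mathcal M_{\rm do}$, and in case (b) it lies in $\mathcal M_{\rm fac}$.

*One prescribed action.* Put $Y_x\sim\mathrm{Bern}(R)$ into $U^Y$ and $S'_x\sim T$ into $U^S$. Given their values $(y,s')$, the expert plays $x$ with probability $\xi_x(y,s')/\mu_x(y,s')$. Otherwise it selects another action in proportion to its propensity. Its random choices can be stored in $U^Y$. The outcomes of the other actions follow their nominal laws and use further independent coordinates of $U^Y$ and $U^S$, which the expert ignores. This compatible model lies in $\mathcal M_{\rm ind}$, and in case (b) it lies in $\mathcal M_0$. ∎

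**Proof of Theorem 2.** The sets $K(s,x)$ are compact and contain $(\tilde R,\tilde T)$. The right side of the equation is a $\gamma$-contraction in the supremum norm, so $V$ exists and is unique.

By comparison, a greedy policy earns at least $\sum_sP(s)V(s)$ in every compatible model. By Thm. 1(c), one model realizes a minimizing pair at every $(s,x)$, and in that model no policy earns more.

For fixed $a,b$ in Eq. (2), the minimum takes $R=a\tilde R$ and sends the free mass $1-b$ to a minimizer of $V$. This gives Eq. (4). The last assertion follows from Thm. 1(c), since a deterministic stationary policy uses one action per state. ∎

## B Derivation of the Exact Limit

### B.1 Layouts and Models

**Proof of Lemma 1.** We first show that, for $A\in[0,\alpha]$, $B\in[0,\beta]$ and $q\in[0,1]$,

$$H(\Phi_q(A,B))\le q\,H(A+B).\tag{7}$$

This is trivial if $A=B=0$. Otherwise put $q_0=\min(A,B)/\max(A,B)$. Eq. (6) gives $H(y)\le y^2/(4\alpha\beta)$, and the choice $t=\min(A,B)$ gives $H(A+B)\ge AB/(\alpha\beta)$. These prove Eq. (7) for $q\le q_0$, where $\Phi_q=2\sqrt{qAB}$. On $[q_0,1]$, the function $\Phi_q$ is affine in $q$, so the left side of Eq. (7) is convex. The inequality holds at both endpoints and hence throughout.

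Give each action with $p_x=0$ the empty set, with $a_x=b_x=0$, and discard it. Let $h=\sum_xp_xH(A_x+B_x)$. Call $x$ *large* if $H(A_x+B_x)>h$. For large $x$, put

$$q_x=\frac{h}{H(A_x+B_x)}\in(0,1),\qquad\text{so that}\qquad\sum_{x\text{ large}}\frac{p_x}{q_x}\le1.$$

Let $(a_x,b'_x)$ attain $\Phi_{q_x}(A_x,B_x)$, and set $b_x=b'_xp_x/q_x\le b'_x$. Then $a_xb_x=p_x$, and the heights $b_x$ sum to at most $1$. We can therefore stack disjoint rectangles of width $a_x$ and height $b_x$ in the square. By Eq. (7),

$$H(a_xA_x+b_xB_x)\le H(\Phi_{q_x}(A_x,B_x))\le h.$$

Divide the rest of the square among the other actions, in pieces of area $p_x$, and give them $a_x=b_x=1$. They satisfy the required inequality because they are not large. ∎

**The model of a layout.** Fix a default state $s_0$ and a layout of $P(\cdot\mid s)$ at each state. Let $U^Y$ and $U^S$ contain independent uniform variables $\omega^Y$ and $\omega^S$, respectively.

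- The expert plays $x$ when $(\omega^Y,\omega^S)\in E_x$.
- If $\omega^Y\in I_x$, draw $Y_x\sim\mathrm{Bern}(\tilde R(s,x))$. Otherwise set $Y_x=0$.
- If $\omega^S\in J_x$, draw $S'_x\sim\tilde T(s,x,\cdot)$. Otherwise set $S'_x=s_0$.

The two draws use additional independent coordinates of $U^Y$ and $U^S$. Given the expert's action, its two outcomes are independent and follow their nominal laws. The model is thus compatible, lies in $\mathcal M_0$, and has

$$R=a_x\tilde R,\qquad T=b_x\tilde T+(1-b_x)\delta_{s_0}.\tag{8}$$

### B.2 A Convex Change of Scale

The function $u_\gamma$ is an increasing bijection of $[0,1]$ with inverse

$$v_\gamma(u)=\frac{u^2}{u^2+4\gamma(1-u)}\quad(u\le2\gamma),\qquad v_\gamma(u)=\frac{u-\gamma}{\alpha}\quad(u>2\gamma).$$

For $m\in[0,1)$, put $\beta=\gamma(1-m)$, so that $\alpha+\beta=1-\gamma m$. Let $H_m$ be the corresponding function in Eq. (6). Define

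$$e_m=\frac{H_m(\alpha m)}{\alpha+\gamma H_m(\alpha m)},\qquad \psi_m(w)=\gamma e_m+(1-\gamma e_m)H_m(w-\gamma m),\quad w\in[\gamma m,1].$$

The function $\psi_m$ is convex and strictly increasing. Substitution gives

$$\psi_m(\gamma m)=\gamma e_m,\qquad\psi_m(m)=e_m,\qquad\psi_m(1)=1.$$

**Lemma 2.** *(i) The map $m\mapsto e_m$ is an increasing bijection of $[0,1)$.*

*(ii) For $r\in[0,1]$ and $w\in[m,1]$, we have $\psi_m(\alpha r+\gamma w)\le\alpha r+\gamma\psi_m(w)$.*

*(iii) For $u\in[m,1]$, we have $\psi_m(u)\ge v_\gamma(u)$. For each $u\in(0,1)$, equality holds for some $m\in[0,u]$.*

**Proof.** (i) Write $z=m/2$. If $\alpha m\le2\beta$, then $H_m(\alpha m)=\alpha z^2/\beta$, and so

$$\gamma e_m=\frac{z^2}{(1-z)^2},\qquad\frac{1-\gamma e_m}{\beta}=\frac1{\gamma(1-z)^2}.\tag{9}$$

Otherwise $H_m(\alpha m)=(m-\gamma)/\alpha$. Both expressions increase strictly in $m$, and they agree at the junction $m=2\gamma/(1+\gamma)$. Thus $H_m(\alpha m)$ increases continuously from $0$ to $1$, and so does $e_m$.

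(ii) The left side is convex in $r$, so it suffices to check $r=0$ and $r=1$. For $r=1$, use convexity and $\psi_m(1)=1$. For $r=0$, the chord slope of $\psi_m$ on $[\gamma m,\gamma w]$ is at most its chord slope on $[m,w]$. Hence $\psi_m(\gamma w)-\gamma e_m\le\gamma(\psi_m(w)-e_m)$.

(iii) The inequality is immediate for $u\in\{0,1\}$, so let $0<u<1$. Whenever $\beta\le\alpha$, taking $t=\beta$ in Eq. (6) gives

$$\psi_m(u)\ge1-(1-\gamma e_m)\frac{1-u}{\alpha}.\tag{10}$$

If $u>2\gamma$, then $\beta\le\gamma<\alpha$, and Eq. (10) gives $\psi_m(u)\ge(u-\gamma)/\alpha$. Equality holds at $m=0$, where $t=\beta$ is the maximizer.

Now let $u\le2\gamma$, and put

$$\ell=\frac{u}{2-u},\qquad L=\frac{u^2}{4(1-u)}.$$

Then $u/2\le\ell<1$, $\alpha\ell\le\gamma$, and $\ell(u-\ell)=L(1-\ell)^2$.

Suppose first that $\alpha\ell\le\beta$. Since $\alpha m\le\alpha u\le2\alpha\ell\le2\beta$, Eq. (9) applies. Taking $t=\alpha\ell$ in Eq. (6) yields

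$$\begin{aligned}\psi_m(u)&\ge\gamma e_m+(1-\gamma e_m)\frac{\ell(u-\gamma m-\alpha\ell)}{\beta}\\&=\frac{\gamma(\ell-z)^2+L(1-\ell)^2}{\gamma(1-z)^2}\ \ge\ \frac{L}{L+\gamma}=v_\gamma(u).\end{aligned}\tag{11}$$

The last inequality is Cauchy–Schwarz applied to $1-z=(\ell-z)+(1-\ell)$.

Suppose instead that $\beta<\alpha\ell$. Then Eq. (10) applies. Choose $m'\in[0,m)$ with $\gamma(1-m')=\alpha\ell$. By (i), the right side of Eq. (10) is at least its value at $m'$. That value is the first lower bound in Eq. (11) evaluated at $m'$, which is at least $v_\gamma(u)$.

For equality, take $z=\ell(1-u/(2\gamma))\ge0$ and $m=2z$. Then $u=\gamma m+2\alpha\ell$, which implies $m\le u$. Moreover,

$$\beta-\alpha\ell=\frac{(1-u)(2\gamma-u)}{2-u}\ge0.$$

So $t=\alpha\ell=(u-\gamma m)/2$ is admissible and is the maximizer in Eq. (6). Finally, $\gamma(\ell-z)=u\ell/2=L(1-\ell)$, so Cauchy–Schwarz is also tight. ∎

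### B.3 Proof of Theorem 3

**(a)** The expert's normalized value function $V_E$ takes values in $[0,1]$ and satisfies

$$V_E(s)=\sum_xP(x\mid s)\big(\alpha\tilde R(s,x)+\gamma\tilde TV_E(s,x)\big).$$

Let $s_0$ minimize it. Since $V_E(s_0)\le v<1$, Lemma 2(i) gives an $m$ with $e_m=V_E(s_0)$. Define $W(s)=\psi_m^{-1}(V_E(s))$. Then $m\le W\le1$ and $W(s_0)=m$.

At each state $s$, apply Lemma 1 with $H=H_m$ and

$$A_x=\alpha\tilde R(s,x)\in[0,\alpha],\qquad B_x=\gamma\big(\tilde TW(s,x)-m\big)\in[0,\beta].$$

Take the model of these layouts with default state $s_0$. By Eq. (8), it has $\alpha R+\gamma TW=\gamma m+a_xA_x+b_xB_x$. Also, $\psi_m(\gamma m+y)$ is an increasing affine function of $H_m(y)$. Therefore, for every $(s,x)$,

$$\begin{aligned}\psi_m\big(\alpha R(s,x)+\gamma TW(s,x)\big)&\le\sum_{x'}P(x'\mid s)\,\psi_m\big(\alpha\tilde R(s,x')+\gamma\tilde TW(s,x')\big)\\&\le\sum_{x'}P(x'\mid s)\big(\alpha\tilde R(s,x')+\gamma\tilde TV_E(s,x')\big)\\&=\psi_m(W(s)).\end{aligned}$$

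The first step is Lemma 1. The second uses Lemma 2(ii) and Jensen's inequality.

It follows that $\alpha R+\gamma TW\le W$. By comparison, every policy earns at most $\bar u=\sum_sP(s)W(s)\in[m,1]$. Lemma 2(iii) and Jensen's inequality give

$$v_\gamma(\bar u)\le\psi_m(\bar u)\le\sum_sP(s)V_E(s)=v.$$

Hence $\bar u\le u_\gamma(v)$.

**(b)** We claim that every compatible model in $\mathcal M_{\rm do}\cup\mathcal M_{\rm tri}$ satisfies

$$R(s,x)\,T(s,x,s')\ge p\,d^2,\qquad p=P(x\mid s),\quad d=\big(\tilde R(s,x)+\tilde T(s,x,s')-1\big)_+.\tag{12}$$

Let $\theta=\mathbb E[\mathbf 1\{X=x\}\,Y_x\,\mathbf 1\{S'_x=s'\}]$. Since $yy'\ge(y+y'-1)_+$ on $[0,1]^2$, we have $\theta\ge pd$. In $\mathcal M_{\rm do}$, we have $\theta\le RT$, and $d\le1$ gives the claim.

For $\mathcal M_{\rm tri}$ we use Finner's inequality [6]. It states that, for independent $Z_1,Z_2,Z_3$ and nonnegative functions $f,g,h$,

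$$\big(\mathbb E[f(Z_1,Z_2)\,g(Z_1,Z_3)\,h(Z_2,Z_3)]\big)^2\le\mathbb E[f^2]\,\mathbb E[g^2]\,\mathbb E[h^2].$$

This gives $\theta^2\le p\,\mathbb E[Y_x^2]\,T\le pRT$, and the claim follows again.

Put $u=u_\gamma(v)$, and use Lemma 2(iii) to choose $m\le u$ with $\psi_m(u)=v$. Take states *low*, *start* and *high*, and let $W$ have values $m$, $u$ and $1$ on them. The initial state is *start*. Nominally, action $1$ pays $1$ and leads to *high*, while action $0$ pays $0$ and leads to *low*. Set

$$P(1\mid s)=H_m(W(s)-\gamma m).$$

Then $\psi_m(W(s))=P(1\mid s)+P(0\mid s)\gamma e_m$, so $\psi_m\circ W$ solves the expert's Bellman equation. The expert's return is therefore $\psi_m(u)=v$.

In any compatible model of $\mathcal M_{\rm do}\cup\mathcal M_{\rm tri}$, write $R=R(s,1)$ and $\tau=T(s,1,\textit{high})$. Eq. (12) gives $R\tau\ge P(1\mid s)$. Since $W\ge m$,

$$\alpha R+\gamma TW(s,1)\ge\gamma m+\alpha R+\beta\tau\ge\gamma m+\Phi_{R\tau}(\alpha,\beta)\ge W(s).$$

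By comparison, always taking action $1$ earns at least $u$.

The right side of Eq. (12) is continuous in the data, and $\Phi_p(\alpha,\beta)$ is continuous and increasing in $p$. For nearby data, the last display thus holds up to an error that tends to $0$ uniformly over compatible models. The comparison principle gives the final assertion. ∎

### B.4 Proof of Proposition 1

The process starts at $(0,0)$, where the nominal reward is $0$. There the expert plays action $1$ with probability $p$ and moves to $(1,1)$. Otherwise it plays action $0$ and stays. At every other state it always plays $1$, receives reward $1$, and moves to $(1,1)$. The effects of action $1$ at those states are therefore identified.

Under action $1$ at $(0,0)$, both coordinates of the next state equal $1$ with probability at least $p$. By independence, one of them equals $1$ with probability at least $\sqrt p$. The expert earns $\gamma p/(\alpha+\gamma p)$, while always playing $1$ earns at least $\gamma\sqrt p/(\alpha+\gamma\sqrt p)$. Take $p=\alpha^{3/2}$ and let $\alpha\to0$. ∎

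## C Hardness under Independent Confounders

**Proof of Theorem 4.** The NP-complete problem PARTITION [11] asks whether positive integers $c_1,\dots,c_j$ with sum $C$ have a subset of sum $C/2$. We may assume that $j\ge2$ and that $C$ is even.

Form the $k=2j$ integers $C+c_1,\dots,C+c_j,C,\dots,C$. Divide them by $N=jC+C/2$ to obtain weights $w_i\in[1/k,1]$ with sum $2$. Some subset has weight $1$ exactly when the original instance has a solution: reduce modulo $C$ in one direction, and pad with copies of $C$ in the other. Put $\varepsilon=1/(100N^2)$ and $\gamma=k/(k+1)$. Returns in this proof are unnormalized.

*The data.* There are $k$ actions. For each value $B\in[0,k]$ used below, create a state $[B]$ where the expert always plays action $1$, has nominal reward $B/k$, and stays. Moving to $[B]$ and then following the expert contributes exactly $B$ to the return. There are two initial states.

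- At $s_a$, action $i$ has propensity $w_i/2$, pays $1$, and leads to $t_i=[1/(2w_i)]$. The expert's value is $1+k/4$.
- At $s_b$, action $1$ has propensity $1/4$, pays $1$, and leads to $[1]$. Action $2$ has propensity $3/4$, pays $0$, and leads to $[0]$. The expert's value is $1/2$.

Start at $s_a$ with probability $\eta=(1+k/2-2\varepsilon/k)^{-1}$, and at $s_b$ otherwise. The expert's return is then $1+\eta\varepsilon/k$.

*Suppose a partition exists.* At $s_a$, tile the square with two columns of rectangles having $(a_i,b_i)=(1/2,w_i)$. At $s_b$, give action $1$ a square of side $1/2$ and action $2$ the rest. At each $[B]$, give action $1$ the whole square. Unused actions have $a_x=b_x=0$, and the default state is $[0]$.

In the resulting model of $\mathcal M_0$, every action at either initial state has value at most $1$. Thus no policy imitates.

*Suppose no partition exists.* Consider the policy that is uniform at $s_a$ and plays action $1$ elsewhere. Fix a compatible model of $\mathcal M_{\rm ind}$. By Eq. (12), the value at $s_b$ is at least $2\sqrt{1/4}=1$.

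At $s_a$, let $a_i=P(Y_i=1)$ and $b_i=P(S'_i=t_i)$. Independence gives $a_ib_i\ge w_i/2$. Action $i$ therefore has value at least

$$Q_i=a_i+\frac{b_i}{2w_i}\ge1.$$

We claim that some $Q_i$ exceeds $1+\varepsilon$. Assume otherwise. The arithmetic–geometric mean inequality gives $a_ib_i\le(1+\varepsilon)^2w_i/2$. The ratio $\rho_i=b_i/w_i$ satisfies $\rho_i+1/\rho_i\le2+2\varepsilon$. Hence $(\rho_i-1)^2\le2\varepsilon\rho_i\le9\varepsilon$.

The random set $I=\{i:Y_i=1\}$ is determined by $U^Y$. Almost surely,

$$\sum_{i\in I}\mathbf 1\{S'_i=t_i\}\ge1,$$

because the expert's own action contributes to the sum. Condition on $U^Y$. Its independence from $U^S$ gives $\sum_{i\in I}b_i\ge1$ almost surely. The expectation of this sum is $\sum_ia_ib_i\le(1+\varepsilon)^2$. Some fixed set $I$ therefore satisfies $1\le\sum_{i\in I}b_i\le(1+\varepsilon)^2$. For that set,

$$\Big|\sum_{i\in I}w_i-1\Big|\le6\sqrt\varepsilon+3\varepsilon<\frac1N.$$

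All weights are multiples of $1/N$, so $I$ has weight exactly $1$. This contradiction proves the claim.

The uniform policy thus has value at least $1+\varepsilon/k$ at $s_a$, and it imitates. Hence, over either $\mathcal M_{\rm ind}$ or $\mathcal M_0$, the expert is imitable exactly when no partition exists.

Finally, Thm. 1(c) realizes all the factors $(1/2,w_i)$, together with the choices above at the other states, in one model of $\mathcal M_{\rm fac}$. This holds whether or not a partition exists. Every policy earns at most $1$ in that model, so none imitates over $\mathcal M_{\rm fac}$. By Thm. 2, no deterministic stationary policy imitates over $\mathcal M_0$, and hence none does over $\mathcal M_{\rm ind}$. Any instance without a partition therefore proves the last assertion. ∎
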